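# TWICE THE RANK IS THE THRESHOLD FOR EFFICIENT RELATIVE-ERROR GRADIENT COVERAGE IN LORA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

GrabLoRA periodically fits left and right rank-$r$ subspaces to a batch of gradients. Its coverage guarantee needs a low-rank population gradient and an eigengap. We ask two questions. Can an efficient refresh compete with the best rank-$r$ pair on *every* batch? If not, how much *extra rank* does it need? We show that the threshold is a factor of two. Fix $\epsilon>0$ and $c\ge1$. Unless P = NP, no polynomial-time rule of rank $(2-\epsilon)r$ keeps the uncovered energy of a batch of $d\times d$ gradients within a factor $2^{d^c}$ of the rank-$r$ optimum. The hard gradients have rank at most four, with exponentially large entries of polynomial bit length. At rank $2r$, a closed-form iteration attains a factor $1+\delta$ up to an additive error $\beta$, in time polynomial in the input size, $1/\delta$ and $\log(1/\beta)$. The construction also shows that a noise-tolerant noncommutative rank is NP-hard to approximate within $3/2-\epsilon$, although the exact noncommutative rank is computable in polynomial time.

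## 1 INTRODUCTION

Low-rank adaptation (LoRA) (Hu et al., 2021) fine-tunes a weight matrix through a few left and right directions. GrabLoRA (Anonymous, 2026) refits these directions to a batch of gradients at regular intervals and freezes them in between. Its idealized update keeps every gradient component that touches the left or the right subspace. The retained fraction is called *coverage*.

Theorem 5.2 of that paper bounds the uncovered part of the population gradient. It assumes that this gradient has rank $r$ and that noise and drift are small relative to an eigengap. One-sided methods need no such assumptions to fit a batch, since principal component analysis always finds the optimal subspace. It is natural to seek a two-sided refresh that is always near-optimal, perhaps with slightly larger subspaces:

*How much rank does an efficient refresh need to compete with the best rank-$r$ pair?*

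**Roadmap and contributions.**

- **The refresh problem.** We formulate the choice of the pair that best covers a batch. GrabLoRA's objective can miss this optimum by an unbounded factor at any rank (Section 3).
- **Hardness below $2r$.** At rank $(2-\epsilon)r$, even an exponential approximation of the uncovered energy is NP-hard for inputs written in binary. This is the main result (Section 4 and Theorem 5.1).
- **A matching refresh at $2r$.** At rank $2r$, polynomial time suffices for a factor $1+\delta$, up to an exponentially small additive error (Theorem 5.4).
- **Noncommutative rank.** Minimizing this rank over small perturbations of the input is NP-hard within $3/2-\epsilon$ (Corollary 5.3).

## 2 RELATED WORK

**Two-sided subspace selection.** For one gradient, the best pair comes from its top $2r$ singular directions, as in LoRA-GA (Wang et al., 2024). For many matrices, Tang et al. (2023) study the same row-plus-column approximation and analyze an alternating method under a spiked model. Our results concern arbitrary batches.

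**Covering problems on graphs.** When the gradients are matrix units, exact coverage is constrained bipartite vertex cover, which is NP-complete (Kuo & Fuchs, 1987). This gives hardness when no extra rank is allowed. The closest gap result is due to Manurangsi (2018). Assuming the Small Set Expansion hypothesis, it is hard to distinguish bipartite graphs having a biclique on almost half of each side from those having none on an $\epsilon$ fraction. Complementing the graph and thresholding the diagonals of the projectors turns this into a conditional rank gap of $2-\epsilon$. Hardt & Moitra (2013) use the same hypothesis for robust subspace recovery. We obtain the gap $2-\epsilon$ from P ≠ NP alone, using subspaces that are not spanned by coordinates.

**Noncommutative rank.** The least *sum* of the two ranks giving exact coverage is the noncommutative rank of the batch (Fortin & Reutenauer, 2004). It is computable in polynomial time (Garg et al., 2020; Ivanyos et al., 2018), and operator scaling finds the subspaces (Franks et al., 2023). Our algorithm belongs to this scaling family. Our lower bound shows that tractability ends once a small residual is permitted.

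## 3 THE REFRESH PROBLEM IN LORA

**Review of GrabLoRA.** Let $Y_1,\dots,Y_n\in\mathbb R^{d\times d}$ be a batch of gradients, padded with zeros if they are rectangular. A *pair* $(P,Q)$ consists of two orthogonal projectors, and its *rank* is the larger of their ranks. Given the previous pair $(P_-,Q_-)$, GrabLoRA minimizes

$$\sum_i\|Y_i-PY_iQ\|_F^2+\tfrac{\kappa_U}{2}\|P-P_-\|_F^2+\tfrac{\kappa_V}{2}\|Q-Q_-\|_F^2. \tag{1}$$

Its idealized update replaces a gradient $G$ by $PG+GQ-PGQ$, and so loses only $(I-P)G(I-Q)$.

**Uncovered energy.** A frozen pair has to serve many gradients. We therefore charge it for what it loses on the whole batch:

$$\operatorname{err}(P,Q)=\sum_i\|(I-P)Y_i(I-Q)\|_F^2+\operatorname{tr}((I-P)A)+\operatorname{tr}((I-Q)B). \tag{2}$$

The matrices $A,B\succeq0$ carry history. For $A=\kappa_UP_-$, $B=\kappa_VQ_-$ and unchanged ranks, the last two terms equal the penalties in (1). All our lower bounds take $A=B=0$. Let $\mathrm{OPT}_r$ be the minimum of (2) over pairs of rank at most $r$.

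**Objective (1) can miss the optimum.** Take orthonormal vectors $u_0,\dots,u_m,v_1,\dots,v_R$. Let the batch consist of $u_0u_j^\top$ for $j\in[m]$ and $2v_jv_j^\top$ for $j\in[R]$, and let $\Pi$ project onto the span of the $v_j$. Every rank-$R$ pair satisfies

$$\sum_i\|PY_iQ\|_F^2\le\operatorname{tr}(Q(I-\Pi))+4\operatorname{tr}(Q\Pi)\le4R,$$

and only $P=Q=\Pi$ attains $4R$. With $\kappa_U=\kappa_V=0$, the exact minimizer of (1) thus has error $m$, whereas $(u_0u_0^\top,0)$ has error $4R$. The ratio is unbounded for every $R$.

## 4 METHOD

We first construct batches that are hard for every efficient rule, and then give the refresh that works at rank $2r$.

**Source of hardness.** We use the following theorem of Guruswami & Raghavendra (2009). For every constant $\xi>0$, given linear equations with integer coefficients and three variables each, it is NP-hard to distinguish two cases:

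- Some integer assignment satisfies at least a $1-\xi$ fraction of the equations.
- No real assignment satisfies more than half of them.

Write equation $u\in[N]$ as $\langle a_u,x|_u\rangle=b_u$, where $x|_u\in\mathbb R^3$ lists its variables. Fix an integer $\ell>13/\epsilon$ and the constants

$$k=8\ell(4\ell)^4,\qquad K=4k\ell,\qquad \xi=1/(k\ell).$$

**Polynomial spaces.** Take $k$ blocks of variables $(z_i,w_i)\in\mathbb R\times\mathbb R^3$. The *level* of a monomial $\prod_i z_i^{\alpha_i}w_i^{\omega_i}$ is $\sum_i(\lfloor\alpha_i/N\rfloor+|\omega_i|)$. Let $\mathcal P_j$ be the span of the monomials of level at most $j$, which we declare orthonormal. Then

$$h:=\dim\mathcal P_K=N^k\binom{K+4k}{4k},\qquad h\le h':=\dim\mathcal P_{K+2}\le(1+1/\ell)^2h.$$

Set $r=h'+\lfloor h/\ell\rfloor$, so that $r\le(1+4/\ell)h$. The gradients act on

$$\mathbb R^d=\mathcal P_K\oplus\mathcal P_{K+2}\oplus\mathbb R^{3r}.$$

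Write $p^{i,y}(u,w)$ for the value of $p$ when block $i$ equals $(u,w)$ and the other blocks equal $y$. We say that $p$ *skips* $(i,u)$ if $p^{i,y}(u,0)=0$ for every $y$. Polynomials in $\mathcal P_K$ have total degree at most $D=N(K+k)$. We evaluate them on the grid $\mathcal G=[4ND]^{4(k-1)}$.

For an assignment $x$, let $g:\mathbb R\to\mathbb R^3$ be the interpolant of degree below $N$ with $g(u)=x|_u$. We encode $x$ by

$$f_x=\sum_{i=1}^k\langle g(z_i),w_i\rangle.$$

Multiplication by $f_x$ raises the level by at most two, however large $k$ is.

**The hard batch.** A *test* $(u,e,v,e',b)$ asserts that $\langle g(u),e\rangle-\langle g(v),e'\rangle=b$. There are two kinds:

- For each equation $u$, the equation test is $(u,a_u,u,0,b_u)$.
- Whenever position $j$ of equation $u$ and position $j'$ of equation $v$ hold the same variable, the consistency test is $(u,\mathbf e_j,v,\mathbf e_{j'},0)$. This includes $(u,j)=(v,j')$.

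For each test, block $i$ and point $y\in\mathcal G$, and for vectors $(p,\hat p,\cdot),(q,\hat q,\cdot)\in\mathbb R^d$, put

$$\begin{aligned}\pi(t)&=p^{i,y}(u,te)\,q^{i,y}(v,te'),\\ F(t)&=\hat p^{i,y}(u,te)\,q^{i,y}(v,te')-p^{i,y}(u,te)\,\hat q^{i,y}(v,te')-\theta bt\,\pi(t).\end{aligned} \tag{3}$$

Both $F(0)$ and $F'(0)$ are bilinear forms in the two vectors. The batch contains the matrices of all forms $\Omega F(0)$ and $\Omega F'(0)$. It also contains the *anchors*: all matrix units with one index in the second summand of $\mathbb R^d$ and the other in the third. Appendix A.1 fixes the small number $\theta$ and the large weight $\Omega$. Each form depends on its first argument through at most four linear functionals, so every matrix has rank at most four.

**Why the gap is two.** A good assignment gives projectors whose kernels contain $(p,\theta f_xp,0)$ whenever $p$ skips the few violated equations. This costs rank about $h$. Here $p$ acts as the error locator of Welch & Berlekamp (1986).

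Without a good assignment, one kernel must skip many equations in at least half of the blocks. Very few polynomials do so, and the rank rises to about $2h$. The use of many blocks resembles the covering property of Khot & Saket (2006).

**A refresh at rank $2r$.** For $X,Z\succeq0$, define

$$L^U(Z)=A+\sum_iY_iZY_i^\top,\qquad L^V(X)=B+\sum_iY_i^\top XY_i,$$

$$\mathcal E(X,Z)=\operatorname{tr}(XL^U(Z))+\operatorname{tr}(ZB)=\operatorname{tr}(ZL^V(X))+\operatorname{tr}(XA).$$

The function $\mathcal E$ is monotone in both arguments, and $\operatorname{err}(P,Q)=\mathcal E(I-P,I-Q)$. Algorithm 1 accumulates cross-whitened moments, as in matrix-normal estimation and KL-Shampoo (Dutilleul, 1999; Lin et al., 2025). It then applies a multiplicative form of the shrinking step of Frequent Directions (Liberty, 2013). We assume $d>2r$, since otherwise $(I,I)$ has error zero.

> **Algorithm 1** Refresh at rank $2r$
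>
> **Require:** the batch; $A,B$; rank $r$; step $\gamma$; tolerance $\beta$; iterations $T$.
>
> Set $M_0^U=M_0^V=I$ and $P_0=Q_0=0$. For $t=0,\dots,T-1$:
>
> 1. Put $X_t=(M_t^U)^{-1}$, $Z_t=(M_t^V)^{-1}$ and $E_t=\mathcal E(X_t,Z_t)$. If $E_t\le\beta$, return $(P_t,Q_t)$.
> 2. Put $\eta_t=\gamma/E_t$ and $H=M_t^U+\eta_tL^U(Z_t)$.
> 3. Diagonalize any $\widehat H$ with $H\preceq\widehat H\preceq H+(\gamma^2/d)I$. Let its eigenvalues be $\mu_1\ge\dots\ge\mu_d$.
> 4. Let $P_{t+1}$ project onto the first $2r$ eigenvectors. Form $M_{t+1}^U$ from $\widehat H$ by replacing each $\mu_j$ with $\max\{1,\mu_j/\mu_{2r+1}\}$.
> 5. Obtain $Q_{t+1}$ and $M_{t+1}^V$ in the same way from $M_t^V+\eta_tL^V(X_t)$.
>
> **Return** the pair of least error among all $(P_{t+1},Q_t)$ and $(P_t,Q_{t+1})$.

## 5 THEORY

We state the lower bound and its consequences, followed by the matching upper bound. Inputs are written in binary, and running times count bit operations.

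**Theorem 5.1 (Hardness below twice the rank).** *Fix $\epsilon\in(0,1)$ and an integer $c\ge1$. Given $r$ and integer matrices $Y_1,\dots,Y_n\in\mathbb Z^{d\times d}$ of rank at most four, with $A=B=0$, it is NP-hard to distinguish the following cases.*

- ***Yes:*** $\mathrm{OPT}_r\le2^{-d^c}$.
- ***No:*** *every pair with $\operatorname{err}(P,Q)\le1/2$ satisfies*
$$\max\{\operatorname{rank}P,\operatorname{rank}Q\}>(2-\epsilon)r\quad\text{and}\quad\operatorname{rank}P+\operatorname{rank}Q>(3-\epsilon)r.$$

Appendices B.1–B.3 give the proof. In the first case a rank-$r$ pair leaves almost nothing uncovered, yet an efficient rule cannot exploit this even with nearly twice the rank.

**Corollary 5.2 (No relative-error refresh).** *Fix $\epsilon$ and $c$ as above. Unless P = NP, no polynomial-time algorithm returns, for every integer batch and every $r$, a pair of rank at most $(2-\epsilon)r$ with*

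$$\operatorname{err}(P,Q)\le2^{d^c}\,\mathrm{OPT}_r+1/4.$$

*Proof.* Apply Theorem 5.1 with $c+1$. The output would have error at most $1/2$ exactly in the Yes case. □

Let $\operatorname{ncrk}_\sigma(Y)$ be the least noncommutative rank of a real batch $Y'$ with $\sum_i\|Y_i-Y_i'\|_F^2\le\sigma$.

**Corollary 5.3 (Noise-tolerant noncommutative rank).** *For fixed $\epsilon$ and $c$, it is NP-hard to distinguish $\operatorname{ncrk}_{2^{-d^c}}(Y)\le2r$ from $\operatorname{ncrk}_{1/2}(Y)>(3-\epsilon)r$.*

*Proof.* By Fortin & Reutenauer (2004), the noncommutative rank of $Y'$ is the least $\operatorname{rank}P+\operatorname{rank}Q$ with $(I-P)Y_i'(I-Q)=0$ for all $i$. For a fixed pair, the squared distance from $Y$ to such batches is $\operatorname{err}(P,Q)$. Apply Theorem 5.1. □

**Theorem 5.4 (Coverage at twice the rank).** *Let $r\ge1$, $\delta\in(0,1]$, $\beta>0$ and $E_0=\mathcal E(I,I)$. Take $\gamma=\delta/(20r)$ and any integer $T\ge1$ with $T\gamma^2\ge2r\log(1+TE_0/\beta)$. For every batch and all $A,B\succeq0$, Algorithm 1 returns a pair of rank at most $2r$ with*

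$$\operatorname{err}(P,Q)\le\max\{(1+\delta)\,\mathrm{OPT}_r,\ \beta\}.$$

*One can take $T=O\big(r^3\delta^{-2}\log(2+rE_0/(\delta\beta))\big)$. On rational inputs, the running time is then polynomial in the input size, $1/\delta$ and $\log(1/\beta)$.*

Appendices A.2 and B.4 give the proof. The factor two arises because each side shrinks along $2r$ directions, which pays for the $r$ left and $r$ right directions of the optimal pair.

## 6 DISCUSSION

Unless P = NP, GrabLoRA's conditional coverage bound cannot be upgraded to an efficient relative-error guarantee on all batches at rank $r$, or at rank $1.99r$. At rank $2r$ such a guarantee holds, up to an exponentially small additive error and with the history terms included. This does not contradict the original theorem, which concerns one population gradient under an eigengap.

**Role of each component.** Without anchors, the kernel $\{(0,\hat p,\cdot)\}$ passes every test at rank $h$. With a single block, skipping all equations costs only $N$ dimensions. Many blocks make skipping expensive while keeping $h'$ close to $h$.

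**Limitations and future work.** The hard batches have exponentially large entries, so even the No threshold is a tiny fraction of their total energy. Theorem 5.1 therefore does not exclude additive guarantees of inverse-polynomial relative size. It also leaves open the case $\mathrm{OPT}_r=0$ and ranks $2r-o(r)$. We do not claim that the constant $3/2$ in Corollary 5.3 is optimal.

## A PARAMETERS AND PRECISION

### A.1 Weights in the reduction

Choose an integer $C\ge2$ with the following properties.

- **(C1)** There are at most $C$ triples $(i,u,y)\in[k]\times[N]\times\mathcal G$. The integer matrix of the map $p\mapsto(p^{i,y}(u,0))_{i,u,y}$ on $\mathcal P_K$ has Frobenius norm at most $C$.
- **(C2)** In (3), always $|\pi'(0)|\le C\|p\|\|q\|$. Also $1+\|a_u\|_1\le C$ for every $u$.
- **(C3)** Every consistent subsystem has a real solution $x$ for which the coefficients of $f_x$ have absolute sum at most $C$.
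- **(C4)** In every inconsistent subsystem, each real assignment misses some equation by at least $1/C$.

We can take $C$ to be $2$ raised to a fixed polynomial in the input size. Indeed, $k$ and $K$ are constants, so (C1) and (C2) involve polynomially many monomials of polynomial degree at integers of polynomial bit length. Cramer's rule and Lagrange interpolation give (C3). For (C4), Cramer's rule gives an integer combination of the equations, with coefficients of polynomial bit length, whose left side vanishes and whose right side is a nonzero integer.

Set

$$\theta=\frac1{2dC\,2^{d^c}},\qquad\Omega=\frac{7C^{4h+3}}{\theta}.$$

Both $\Omega$ and $\Omega\theta$ are integers of polynomial bit length. The batch is therefore integral and computable in polynomial time.

### A.2 Precision in Algorithm 1

The slack in step 3 lets every iterate be rational. A symmetric eigendecomposition can be approximated to polynomially many bits in polynomial time (Pan & Chen, 1999). Apply this to $H+\frac{\gamma^2}{2d}I$ and round the eigenvalues. Write the eigenvector matrix approximately as a product of Householder reflections and round their vectors, which gives an exactly orthogonal rational matrix.

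This yields an admissible $\widehat H$ with an exact rational diagonalization. Its bit length is polynomial in $d$, $\log(1/\gamma)$ and $\log\|H\|$, so precision does not accumulate across iterations. Appendix B.4 shows that $\|H\|\le1+TE_0/\beta$.

## B PROOF

### B.1 Skipping is expensive

**Lemma B.1.** *Let $\mathcal D\subseteq[k]\times[N]$ contain at least $N/4$ elements in each of at least $k/2$ blocks. The polynomials in $\mathcal P_K$ that skip every element of $\mathcal D$ form a space of dimension at most $h/\ell$.*

*Proof.* We count leading monomials, as in the footprint bound (Geil & Høholdt, 2000). Use the lexicographic order with

$$w_{11}>w_{12}>w_{13}>z_1>w_{21}>\dots>z_k.$$

Let $J$ be the set of blocks in the hypothesis. Call a monomial *small at $i$* if it does not involve $w_i$ and its exponent of $z_i$ is below $N/4$.

Suppose $p\ne0$ skips all of $\mathcal D$ and its leading monomial is small at some $i\in J$. View $p$ as a polynomial in the blocks before $i$, and let $p_0$ be its leading coefficient. By the choice of order, $p_0$ does not involve $w_i$ and has degree below $N/4$ in $z_i$. But $p_0$ also skips each $(i,u)\in\mathcal D$, so it has at least $N/4$ distinct factors $z_i-u$. This is impossible.

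The dimension of a polynomial space equals its number of leading monomials. It remains to show that a uniformly random monomial of $\mathcal P_K$ is small at no $i\in J$ with probability at most $1/\ell$.

The residues $\alpha_i\bmod N$ are independent and uniform. Independently of them, the $4k$ numbers $\lfloor\alpha_i/N\rfloor,\omega_{i1},\omega_{i2},\omega_{i3}$ form a uniform nonnegative integer vector with sum at most $K$. Any $m$ specified coordinates of this vector all vanish with probability

$$\prod_{j=0}^{m-1}\frac{4k-j}{K+4k-j}.$$

The first four factors are at least $1/(4\ell)$. Hence the event "small at $i$" has probability at least $\frac14(4\ell)^{-4}$. The factors decrease with $j$, so these events have pairwise nonpositive covariances.

The number of $i\in J$ at which the monomial is small thus has mean at least $\frac k8(4\ell)^{-4}=\ell$, and variance at most its mean. By Chebyshev's inequality, it is zero with probability at most $1/\ell$. □

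### B.2 The Yes case

Let $\Pi_2$ and $\Pi_3$ project onto the second and third summands of $\mathbb R^d$. For any pair, the anchors contribute exactly

$$\operatorname{tr}(\Pi_2(I-P))\operatorname{tr}(\Pi_3(I-Q))+\operatorname{tr}(\Pi_3(I-P))\operatorname{tr}(\Pi_2(I-Q)). \tag{B.1}$$

Suppose the equations outside a set $\mathcal B$ of size at most $N/(k\ell)$ are consistent. Choose their solution $x$ by (C3). Let $\mathcal S$ consist of the $p\in\mathcal P_K$ that skip all of $[k]\times\mathcal B$.

Restricting $p$ to $z_i=u$, $w_i=0$ gives a polynomial of level at most $K$ in the other blocks. These polynomials form a space of dimension at most $h/N$. Hence $\mathcal S$ has codimension at most $k|\mathcal B|h/N\le h/\ell$. Define $P=Q$ by

$$\ker P=\{(p,\theta f_xp,a):p\in\mathcal S,\ a\in\mathbb R^{3r}\}.$$

Its rank is at most $h'+\lfloor h/\ell\rfloor=r$.

For two vectors in this kernel, the contributions to $f_x$ from blocks other than $i$ cancel in (3). What remains is

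$$F(t)=\theta t\,\big(\langle g(u),e\rangle-\langle g(v),e'\rangle-b\big)\,\pi(t).$$

So $F(0)=0$. The bracket vanishes except for equation tests with $u\in\mathcal B$, and for those $\pi(0)=0$. Hence $F'(0)=0$ too, and only anchors contribute to the error.

By (C3), $\|f_xp\|\le C\|p\|$, so $\operatorname{tr}(\Pi_2(I-P))\le h\theta^2C^2$. Now (B.1) gives

$$\operatorname{err}(P,Q)\le6rh\theta^2C^2\le2d^2\theta^2C^2\le2^{-d^c}.\qquad\square$$

### B.3 The No case

Suppose no real assignment satisfies more than half of the equations, and let $\operatorname{err}(P,Q)\le1/2$. If either rank is at least $3r$, both conclusions hold. Assume that both ranks are below $3r$.

**Step 1: the anchors.** We have $\operatorname{tr}(\Pi_3(I-Q))\ge3r-\operatorname{rank}Q\ge1$. By (B.1), $\operatorname{tr}(\Pi_2(I-P))\le1/2$. Therefore

$$\|\Pi_2s\|^2\le1/2\quad\text{for every unit }s\in\ker P. \tag{B.2}$$

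In particular, $\ker P$ meets the second summand only at zero, so $\operatorname{rank}P\ge h'$. Put

$$\mathcal S^U=\{p:(p,\hat p,0)\in\ker P\text{ for some }\hat p\}.$$

By (B.2), $p$ determines $\hat p$. Hence $\dim\mathcal S^U\ge h+h'-\operatorname{rank}P$. The same statements hold for $Q$ and the corresponding space $\mathcal S^V$.

We claim that one of the two ranks is at least $h+h'-h/\ell$. Suppose otherwise. Then $\mathcal S^U$ and $\mathcal S^V$ both have dimension greater than $h/\ell$.

**Step 2: a block where most equations are visible.** Call a triple $(i,u,y)$ with $y\in\mathcal G$ *faint* for $\mathcal S^U$ if

$$|p^{i,y}(u,0)|\le C^{-h}\|p\|\quad\text{for all }p\in\mathcal S^U.$$

Let $\mathcal D^U$ contain those $(i,u)$ that are faint for more than a $1/(4N)$ fraction of $y$. Let $\mathsf E$ be the integer matrix evaluating $\mathcal P_K$ at all faint triples.

The product of the nonzero eigenvalues of $\mathsf E^\top\mathsf E$ is a positive integer, and $\|\mathsf E\|\le C$ by (C1). Every nonzero singular value of $\mathsf E$ is therefore at least $C^{1-h}$. On $\mathcal S^U$, however, (C1) gives $\|\mathsf Ep\|\le C^{1/2-h}\|p\|$. Thus $\mathcal S^U\cap(\ker\mathsf E)^\perp=\{0\}$, and

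$$\dim\ker\mathsf E\ge\dim\mathcal S^U>h/\ell.$$

A nonzero polynomial of degree at most $D$ vanishes on at most a $D/(4ND)=1/(4N)$ fraction of $\mathcal G$ (Schwartz, 1980). So every $p\in\ker\mathsf E$ skips all of $\mathcal D^U$. By Lemma B.1, fewer than $k/2$ blocks contain $N/4$ or more elements of $\mathcal D^U$. The same holds for the analogous set $\mathcal D^V$.

Choose a block $i$ containing fewer than $N/4$ elements of each set. Then

$$W=\{u:(i,u)\notin\mathcal D^U\cup\mathcal D^V\}$$

has more than $N/2$ elements. A union bound over at most $2N$ events of probability at most $1/(4N)$ gives one $y\in\mathcal G$ such that no $(i,u,y)$ with $u\in W$ is faint for either space.

Fix this $i$ and $y$, and omit the superscripts. By (B.2), for each $u\in W$ there are unit vectors $(p_u,\hat p_u,0)\in\ker P$ and $(q_u,\hat q_u,0)\in\ker Q$ with

$$|p_u(u,0)|,\ |q_u(u,0)|\ge C^{-h}/\sqrt2. \tag{B.3}$$

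**Step 3: decoding an assignment.** For $u\in W$, define vectors in $\mathbb R^3$ by

$$\phi_u=\frac1\theta\,\nabla_w\frac{\hat p_u(u,w)}{p_u(u,w)}\bigg|_{w=0},\qquad\psi_u=\frac1\theta\,\nabla_w\frac{\hat q_u(u,w)}{q_u(u,w)}\bigg|_{w=0}.$$

Take a test $(u,e,v,e',b)$ with $u,v\in W$, and evaluate (3) on $(p_u,\hat p_u,0)$ and $(q_v,\hat q_v,0)$. Dividing by $\pi$ and differentiating gives

$$\theta\big(\langle\phi_u,e\rangle-\langle\psi_v,e'\rangle-b\big)=\frac{F'(0)}{\pi(0)}-\frac{F(0)\pi'(0)}{\pi(0)^2}.$$

Both vectors are unit vectors in the respective kernels and the error is below one, so $|F(0)|,|F'(0)|\le1/\Omega$. By (B.3) and (C2), the right side has absolute value at most $(2C^{2h}+4C^{4h+1})/\Omega<\theta/C^2$. Hence

$$|\langle\phi_u,e\rangle-\langle\psi_v,e'\rangle-b|<C^{-2}. \tag{B.4}$$

For each variable occurring in $W$, pick one occurrence, say position $j'$ of equation $v\in W$, and assign it the value $(\psi_v)_{j'}$. Set all other variables to zero, and call this assignment $x$.

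For $u\in W$, the consistency tests and (B.4) give $\|\phi_u-x|_u\|_\infty<C^{-2}$. The equation test gives $|\langle a_u,\phi_u\rangle-b_u|<C^{-2}$. Consequently

$$|\langle a_u,x|_u\rangle-b_u|<(1+\|a_u\|_1)C^{-2}\le1/C\quad\text{for all }u\in W.$$

By (C4), the equations in $W$ are consistent. Since $|W|>N/2$, this contradicts our assumption and proves the claim in Step 1.

**Step 4: counting ranks.** Both ranks are at least $h$, and one is at least $(2-1/\ell)h$. Also $h\ge(1-4/\ell)r$. The larger rank is therefore at least $(2-9/\ell)r$, and the sum is at least $(3-13/\ell)r$. Since $\ell>13/\epsilon$, Theorem 5.1 follows. □

### B.4 Coverage at rank $2r$

By construction, $M_t^U\succeq I$, and $M_t^U$ acts as the identity on $\ker P_t$. Hence $I-P_t\preceq X_t\preceq I$, and likewise $I-Q_t\preceq Z_t\preceq I$. An early return thus has error at most $E_t\le\beta$.

Assume that all $T$ iterations run, and let $\mathrm{ALG}$ be the returned error. Write $s_t^U=\log\mu_{2r+1}\ge0$ for the left update, define $s_t^V$ likewise, and set

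$$s_t=s_t^U+s_t^V,\qquad\Lambda=\sum_t\eta_t,\qquad\Sigma=\sum_t(\gamma+\gamma^2-rs_t).$$

We bound $\Sigma$ from below using $\mathrm{ALG}$ and from above using $\mathrm{OPT}_r$.

**Step 1: the returned pair.** Fix $t$ and put $\widetilde L^U=\eta_tX_t^{1/2}L^U(Z_t)X_t^{1/2}$. This matrix is positive semidefinite with trace $\gamma-\eta_t\operatorname{tr}(Z_tB)$. Since $H=X_t^{-1/2}(I+\widetilde L^U)X_t^{-1/2}\succeq I$, we obtain $\widehat H\preceq(1+2\gamma)M_t^U$ and

$$\log\det\widehat H\le\log\det M_t^U+\gamma+\gamma^2-\eta_t\operatorname{tr}(Z_tB).$$

On the other hand, step 4 of the algorithm gives

$$\log\det\widehat H=\log\det M_{t+1}^U+2rs_t^U+\sum_{j>2r}\log\mu_j.$$

The last sum is at least $s_t^U$. At most $2r$ eigenvalues of $M_t^U$ exceed one, so $1\le\mu_j\le1+2\gamma$ for $j>2r$. Therefore also

$$(1+2\gamma)\sum_{j>2r}\log\mu_j\ge\operatorname{tr}\big((I-P_{t+1})(\widehat H-I)\big)\ge\eta_t\operatorname{tr}\big((I-P_{t+1})L^U(Z_t)\big).$$

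Moreover, $\mathcal E(I-P_{t+1},Z_t)\ge\operatorname{err}(P_{t+1},Q_t)\ge\mathrm{ALG}$. Combining these facts yields

$$\gamma+\gamma^2-2rs_t^U-\log\frac{\det M_{t+1}^U}{\det M_t^U}\ge\max\Big\{s_t^U,\ \frac{\eta_t\,\mathrm{ALG}}{1+2\gamma}\Big\}.$$

Average this with the same inequality for $V$, and sum over $t$. The determinants start at one and end at least at one. Thus $\Sigma\ge\Lambda\,\mathrm{ALG}/(1+2\gamma)$ and $\Sigma\ge\frac12\sum_ts_t$, which give

$$\Lambda\,\mathrm{ALG}\le(1+2\gamma)\Sigma,\qquad T\gamma\le\Sigma+r\sum_ts_t\le3r\Sigma. \tag{B.5}$$

**Step 2: the optimal pair.** Let $U_*,V_*\in\mathbb R^{d\times r}$ be orthonormal bases of an optimal pair. Let $\widetilde P$ project onto the range of $X_t^{1/2}U_*$, and split

$$X_t=X'+X'',\qquad X'=X_t^{1/2}\widetilde PX_t^{1/2}.$$

Since $0\preceq X''\preceq I$ and $X''U_*=0$, we have $X''\preceq I-U_*U_*^\top$. Define $\widetilde Q,Z',Z'',\widetilde L^V$ in the same way. Then $\mathcal E(X'',Z'')\le\mathrm{OPT}_r$, and

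$$E_t=\operatorname{tr}(X'L^U(Z_t))+\operatorname{tr}(Z'L^V(X''))+\mathcal E(X'',Z'').$$

Multiplying by $\eta_t$ and using $X''\preceq X_t$ gives

$$\gamma\le\operatorname{tr}(\widetilde P\widetilde L^U)+\operatorname{tr}(\widetilde Q\widetilde L^V)+\eta_t\mathrm{OPT}_r. \tag{B.6}$$

Consider the potential $\Gamma_t^U=-\log\det(U_*^\top X_tU_*)$. Step 4 of the algorithm ensures that $M_{t+1}^U\succeq e^{-s_t^U}H$, so

$$X_{t+1}\preceq e^{s_t^U}X_t^{1/2}(I+\widetilde L^U)^{-1}X_t^{1/2}.$$

Let $\widetilde U$ be an orthonormal basis for the range of $\widetilde P$. Using $-\log x\ge1-x$ and $\|\widetilde L^U\|\le\gamma$, we get

$$\Gamma_{t+1}^U-\Gamma_t^U+rs_t^U\ge-\log\det\big(\widetilde U^\top(I+\widetilde L^U)^{-1}\widetilde U\big)\ge\frac{\operatorname{tr}(\widetilde P\widetilde L^U)}{1+\gamma}.$$

Add the analogous inequality for $V$, and write $\Gamma_t=\Gamma_t^U+\Gamma_t^V$. By (B.6),

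$$\Gamma_{t+1}-\Gamma_t+rs_t\ge\gamma-\gamma^2-\eta_t\mathrm{OPT}_r.$$

Since $\Gamma_0=0$, summing over $t$ yields

$$\Sigma\le\Lambda\,\mathrm{OPT}_r+2T\gamma^2+\Gamma_T. \tag{B.7}$$

**Step 3: conclusion.** We have $\|L^U(Z_t)\|\le E_0$, $\eta_t\le\gamma/\beta$ and $E_0>\beta$. Hence

$$\|M_{t+1}^U\|\le\|\widehat H\|\le\|M_t^U\|+E_0/\beta,$$

and likewise on the right. All these norms are at most $1+TE_0/\beta$, so $\Gamma_T\le2r\log(1+TE_0/\beta)\le T\gamma^2$.

Now (B.7) and (B.5) give $\Sigma\le\Lambda\,\mathrm{OPT}_r+9r\gamma\Sigma$. With $\gamma=\delta/(20r)$, we conclude that

$$\mathrm{ALG}\le\frac{1+2\gamma}{1-9r\gamma}\,\mathrm{OPT}_r\le\frac{1+\delta/10}{1-9\delta/20}\,\mathrm{OPT}_r\le(1+\delta)\,\mathrm{OPT}_r.$$

Together with Appendix A.2, this proves Theorem 5.4. □
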